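# Randomised Contraction with a single shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised Contraction, the in-database connected components algorithm of Bögeholz, Brand and Todor, draws a new vertex order at every step. We study what happens if the order is drawn only once. With a uniformly random order, any graph on $n$ vertices is finished within $\lceil e\ln n+\ln(1/\epsilon)\rceil$ steps with probability at least $1-\epsilon$. Limited independence, which is enough for the original algorithm, gives no such guarantee: for every polylogarithmic $k$ we construct graphs and $k$-wise independent labellings that need $n^{\Omega(1/\log\log n)}$ steps. Nevertheless, an explicit order with a key of $O(\log^2 n)$ bits gives $O(\log n)$ steps with high probability on any graph with $O(\log n)$-bit vertex IDs.

## I. Introduction

Randomised Contraction [1] finds the connected components of a graph by repeating one operation: every vertex is replaced by the first vertex of its closed neighbourhood under some order. The operation takes only a few SQL queries and never enlarges the edge table. Under an unfavourable order, however, it removes just one vertex per step. The algorithm therefore reorders the vertices at random before each step, and its logarithmic step bound comes from multiplying the expected contraction factors.

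The present paper asks whether the repeated shuffling is necessary. Could one hash the vertex IDs once, when the data is loaded, and then run the deterministic contraction? The analysis in [1] says nothing beyond the first step of this procedure, because both the contracted graph and the order of its vertices depend on the same random choices. The answer turns out to depend on how the order is generated.

**Full randomisation.** One uniform shuffle suffices for every graph. The number of steps is at most about $e\ln n$, and the expected number of vertices decreases geometrically.

**Limited independence.** The finite fields method of [1], used with a single key, can need $n^{1/4}-1$ steps. More independence does not in itself repair this. For $\log n\le k\le 2^{c\sqrt{\log n}}$, with $c$ a small constant, some $k$-wise independent labellings need $n^{\Omega(1/\log k)}$ steps.

**Short keys.** A different, explicit hash function does suffice. For IDs of $O(\log n)$ bits it uses $O(\log^2n)$ random bits, as does a logarithmic-length run of the original algorithm.

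Section II reviews related work and Section III states the problem. Section IV shows where the obvious hash functions fail. Section V describes two methods that work, and Section VI analyses them. After the conclusions, the Appendix proves the lower bound for limited independence.

## II. Related work

Bögeholz, Brand and Todor [1] prove contraction factors of $3/4$ for the finite fields method and $2/3$ for full randomisation. These give bounds of about $3.48\ln n$ and $2.47\ln n$ steps. Łącki, Mirrokni and Włodarczyk [2] analyse the analogous contraction over neighbourhoods of radius two. Both papers use a fresh order at each step, and we know of no earlier analysis of either contraction under one fixed random order.

Other connectivity algorithms do keep their order. Rastogi et al. [3] give a logarithmic expected bound for Hash-Greater-to-Min, and Liu and Tarjan [4] give deterministic logarithmic bounds. These algorithms combine label propagation with a form of pointer shortcutting. More elaborate algorithms are faster on graphs of small diameter [5]. Our subject is the contraction rule on its own.

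The closest precedent for our question concerns maximal independent sets. Blelloch, Fineman and Shun [6] showed that Luby's algorithm with a fixed random order takes $O(\log^2n)$ rounds, and Fischer and Noever [7] improved this to $O(\log n)$. They expose the order from the front. In contraction, the progress of early vertices depends on how the later ones have merged, so we expose it from the back. We then count record minima, a classical device used for neighbourhoods by Cohen [8]. A similar argument bounds pointer chains within a single phase in [2].

Lower bounds under limited independence are known for linear probing, min-wise hashing and related problems [9], [10]. Ours uses the standard idea of hiding information in parities. Graphs designed to contract into a prescribed graph appear, with deterministic labels, in [4]. Our hash function combines the small-bias generator of Alon, Goldreich, Håstad and Peralta [11] with the levels of a skip list [12].

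## III. Problem description

Let $G=\langle V,E\rangle$ be an undirected graph on $n\ge2$ vertices with distinct labels $h(v)$. We call a vertex *better* than another if its label is smaller.

In one *step*, every vertex $v$ picks the best vertex $r(v)$ of its closed neighbourhood $N[v]$. The picked vertices, with their labels unchanged, form the next graph. Each edge $vw$ becomes $r(v)r(w)$, and loops and duplicates are discarded. Write $G_t=\langle V_t,E_t\rangle$ for the graph after $t$ steps, and $T=T(G)$ for the first $t$ with $E_t=\emptyset$. The graph is fixed before the labels are drawn.

A path on $L$ vertices with sorted labels has $T=L-1$. Under any labels, a path contracts to a path with at least a third as many vertices. A bound of $O(\log n)$ is therefore the best that can hold for all graphs. Logarithms written $\log$ are to base 2.

## IV. Simple solution attempts

The first attempt is the finite fields method with one key: choose $A\ne0$ and $B$ uniformly in a field $\mathbb F$, and put $h(v)=Av+B$. Field elements are compared as non-negative integers, using the polynomial representation for $\mathrm{GF}(2^b)$.

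**Theorem 1.** *Let $L=2^j\ge4$, and let $\mathbb F$ be $\mathrm{GF}(p)$ or $\mathrm{GF}(2^b)$ with $|\mathbb F|\ge2L^8$. There is a union of paths with $n=L^4$ vertices and IDs in $\mathbb F$ on which a single key gives $T\ge n^{1/4}-1$ with probability at least $1/2$.*

*Proof.* Let $w_i$ be the element with integer value $i$, for $0\le i<L$. Call a pair $(\alpha,\beta)$ with $\alpha\neq0$ *sorting* if $\alpha w_i+\beta$ increases with $i$. At least a fraction $2/L^3$ of all pairs are sorting:

- In $\mathrm{GF}(p)$, take $1\le\alpha\le p/(2L)$ and $\beta<p/2$. These pairs form a fraction of at least $1/(8L)$.
- In $\mathrm{GF}(2^b)$, take $\alpha=X^{b-j}$ plus any terms of degree at most $b-2j$, and take $\deg\beta<b-j$. The top $j$ bits of $\alpha w_i+\beta$ then spell out $i$.

Choose $L^3$ paths of the form $x+\delta w_0,\dots,x+\delta w_{L-1}$, with independent uniform $x$ and $\delta\ne0$. For a fixed key, the pairs $(A\delta,Ax+B)$ are independent and uniform, so the probability that no path is sorted is at most $e^{-2}$. The probability that two paths share an ID is at most $L^8/(2|\mathbb F|)\le1/4$. By averaging, some choice of disjoint paths contains a sorted path for at least half the keys. ∎

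The second attempt is to demand more independence. A random labelling is *$k$-wise independent* if any $k$ of its labels are independent and uniform in $[0,1]$. Under such a labelling, any given path on $k$ vertices is sorted with probability only $1/k!$. Long sorted paths can nonetheless be created by the contraction itself.

**Theorem 2.** *For all integers $k,L\ge4$ there are a connected graph with at most $(kL)^{O(\log k+\log\log L)}$ vertices and a $k$-wise independent labelling of it such that $T\ge L$ with probability at least $1-1/L$.*

The proof is in the Appendix. Let $c>0$ be a sufficiently small constant and let $\log n\le k\le2^{c\sqrt{\log n}}$. Taking $L=\lfloor n^{c/\log k}\rfloor$ gives a graph with at most $n$ vertices, which yields the bounds stated in the introduction.

## V. Contraction with a single shuffle

### A. The basic idea

We follow individual edges of the original graph through the whole run. Assume that the labels are positive. Let $f_t(x)$ be the label of the vertex of $G_t$ that represents $x\in V$. The *cell* of $x$ at time $t$ is $C_t(x)=\{y:f_t(y)=f_t(x)\}$. With neighbourhoods taken in $G$, we have $f_0=h$ and

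$$f_{t+1}(x)=\min\{f_t(z):z\in N[C_t(x)]\}.\tag{1}$$

This recursion also makes sense when initial labels coincide. It has three elementary properties.

**(P1)** Labels never increase and cells never split. For every edge $xy$ we have $f_{t+1}(x)\le f_t(y)$.

**(P2)** Call an edge $xy$ *alive* at time $t$ if $f_t(x)\ne f_t(y)$, and put $a_t=\min(f_t(x),f_t(y))$. At time $t+1$ both ends have labels at most $a_t$. If the edge is still alive, then $a_{t+1}<a_t$.

**(P3)** *Truncation*, which replaces all labels up to some threshold by 0, commutes with (1). Indeed, a vertex at or below the threshold stays there. For any other vertex the cell is unaffected, and truncation commutes with taking a minimum.

By (P1), the smallest label in a component advances by at least one edge per step. Hence $T$ never exceeds the largest diameter of a component.

Re-randomisation loses this guarantee. Under a fresh uniform order, a star with $d$ leaves becomes a star with $\min(i,d-1)$ leaves, where the number $i$ of leaves better than the centre is uniform in $\{0,\dots,d\}$. By induction, the expected number of steps is at least $1+\frac12+\dots+\frac1d$. With a fixed order, two steps suffice.

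### B. Randomisation methods

The first method is **full randomisation**, a uniformly random order such as the one induced by independent random reals.

The second is the **level method**, which needs no table of random numbers. Suppose the IDs lie in $\{0,\dots,N-1\}$, and let $0<\epsilon<1$. Put

$$J=\lceil\log(3n/\epsilon)\rceil,\qquad b=\lceil\log N\rceil+2J.$$

Choose $A_1,B_1,\dots,A_J,B_J$ independently and uniformly in $\mathrm{GF}(2^b)$. Let $\beta_j(v)$ be the lowest bit of $B_jA_j^{\,v}$, where $0^0=1$. The *level* of $v$ is the number of leading ones in the sequence $\beta_1(v),\dots,\beta_J(v)$.

Order the vertices by decreasing level, breaking ties by ID. The key has $2bJ$ bits, which is $O(\log^2n)$ when $N$ and $1/\epsilon$ are polynomial in $n$.

## VI. Performance analysis

### A. Time complexity under full randomisation

By (P2), an edge survives only while it receives a new smallest label at every step. We show that such labels are no more frequent than the records of a random permutation.

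**Theorem 3.** *Under a single uniformly random order, every graph on $n$ vertices satisfies $\Pr(T>t)\le n^z z^{-t}$ for all integers $t\ge0$ and all real $z\ge1$. In particular, $T\le\lceil e\ln n+\ln(1/\epsilon)\rceil$ with probability at least $1-\epsilon$.*

*Proof.* Since the bound can be summed over components, assume that $G$ is connected. Take the labels to be $1,\dots,n$, and let $v_j$ be the vertex with label $j$. Fix an edge $xy$, and reveal $v_n,v_{n-1},\dots$ in turn.

Suppose $v_n,\dots,v_{j+1}$ have been revealed. The set $S$ of the other $j$ vertices is then known. By (P3), so is the entire run $g_0,g_1,\dots$ obtained by truncating at $j$.

Using only this information, assign each vertex $u$ a *source* $s(u)\in S$. For $u\in S$ put $s(u)=u$. If $u$ first reaches 0 at time $t+1$, choose by a fixed rule a vertex $w\in N[C_t(u)]$ with $g_t(w)=0$, and put $s(u)=s(w)$. Induction using (1) shows that

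$$g_t(u)=0\quad\Longrightarrow\quad f_t(u)\le f_0(s(u)),$$

whatever the order within $S$.

Let $s_j$ be the source of whichever of $x,y$ reaches 0 first, taking $x$ in a tie. The first term of $(a_t)$ that is at most $j$ is then at most $f_0(s_j)$. So the value $j$ can occur in $(a_t)$ only if $s_j=v_j$.

Let $Y_j$ be the indicator of $s_j=v_j$. The revealed vertices determine $s_j$ and all $Y_i$ with $i>j$, while $v_j$ is uniform in $S$. The $Y_j$ are therefore independent, with $\Pr(Y_j=1)=1/j$.

Now suppose that $xy$ is alive at time $t$ and one of its ends has a label greater than $j\ge1$. By (P2), the values $a_0,\dots,a_{t-1}$ are distinct and all exceed $j$. Hence $\sum_{i>j}Y_i\ge t$. By Markov's inequality, this has probability at most

$$z^{-t}\prod_{i=j+1}^n\Bigl(1+\frac{z-1}{i}\Bigr)\le z^{-t}(n/j)^{z-1}.\tag{2}$$

If $T>t$, some edge of a fixed spanning tree is alive at time $t$. Summing (2) with $j=1$ over the tree edges gives the first claim. The second follows with $z=e$. ∎

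For $t\ge\ln n$, the choice $z=t/\ln n$ gives the superexponential tail bound $\Pr(T>t)\le(e\ln n/t)^t$.

### B. Time complexity of the level method

The preceding proof reveals almost the whole order, which would exhaust the randomness of a short key. For the level method we use a deterministic stability property.

Suppose a set $S$ is moved to the front of the order. This changes which cells merge, and one might expect the changes to spread far ahead of the labels of $S$. In fact they are never more than one step ahead.

**Lemma 1.** *Let $f_0$ be positive and injective. Let $g_0$ equal 0 on a set $S$ and equal $f_0$ elsewhere, and let both evolve by (1). Then for every $x$ and $t$, either $g_t(x)=f_t(x)$ or $g_{t+1}(x)=0$.*

*Proof.* Let $c(x)$ be the first time at which $g_t(x)=0$, or $\infty$ if there is none. By (P1), $c$ is constant on each $g_t$-cell with a positive label, and $c(y)\ge c(x)-1$ for every edge $xy$. We prove three statements by induction on $t$:

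- (a) If $c(x)\ge t+1$, then $g_t(x)\ge f_t(x)$.
- (b) If $c(x)\ge t+2$, then $g_t(x)=f_t(x)$.
- (c) If $c(x)\ge t+3$, then the $g_t$-cell and the $f_t$-cell of $x$ coincide.

Statement (b) is the lemma. All three hold at time 0. Assume them at time $t$, and let $X$ be the $g_t$-cell of $x$.

For (a) at time $t+1$, let $c(x)\ge t+2$. By (b), $X$ is contained in the $f_t$-cell of $x$. Every $z\in N[X]$ has $c(z)\ge t+1$, so $g_t(z)\ge f_t(z)\ge f_{t+1}(x)$. Take the minimum over $z$.

For (b) at time $t+1$, let $c(x)\ge t+3$. By (c), $X$ is also the $f_t$-cell of $x$. By (b), $f_t$ and $g_t$ agree on $N[X]$. The two minima in (1) are therefore equal.

For (c) at time $t+1$, let $c(x)\ge t+4$, and put $w=g_{t+1}(x)=f_{t+1}(x)$. By (b) at time $t+1$, the $g_{t+1}$-cell of $x$ is contained in its $f_{t+1}$-cell. It remains to prove the reverse inclusion.

Choose $z\in N[X]$ with $g_t(z)=w$. Then $c(z)\ge t+3$, so the sets $\{g_t=w\}$ and $\{f_t=w\}$ are the same set $W$, and $c\ge t+3$ on $W$. Suppose $f_{t+1}(y)=w$. The $f_t$-cell of $y$ then contains some $y'\in N[W]$, and $c(y')\ge t+2$. By (P1) and by (a) at time $t+1$,

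$$w\ge g_{t+1}(y')\ge f_{t+1}(y')=w.$$

Thus $y'$ lies in the $g_{t+1}$-cell of $x$, and $c(y')=c(x)\ge t+4$. By (c) at time $t$, the vertex $y$ lies in the $g_t$-cell of $y'$. Hence $g_{t+1}(y)=w$. ∎

By (P3), the lemma has the following meaning. When $S$ is moved to the front, in any internal order, each vertex either keeps its time-$t$ representative, which then lies outside $S$, or is represented by a member of $S$ at time $t+1$.

**Theorem 4.** *For every graph on $n$ vertices with IDs in $\{0,\dots,N-1\}$, the level method gives $T\le6\lceil\log(3n/\epsilon)\rceil$ with probability at least $1-\epsilon$.*

*Proof.* We first recall the calculation from [11]. For a non-empty set $U$ of IDs, the parity $\sum_{v\in U}\beta_j(v)$ is the lowest bit of $B_j\sum_{v\in U}A_j^{\,v}$. This bit is uniform unless $A_j$ is a root of a non-zero polynomial of degree less than $N$, which has probability at most $4^{-J}$. Expanding $\prod_v\frac12(1+(-1)^{\beta_j(v)})$ shows that

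$$\Pr(\beta_j\text{ vanishes on }i\text{ given distinct IDs})\le2^{-i}+4^{-J}.\tag{3}$$

Let $S_j$ be the set of vertices of level at least $j$. Let *run $j$* be the run in which all levels are capped at $j$, with ties still broken by ID. It depends only on the first $j$ key pairs. Run $j+1$ arises from run $j$ by moving $S_{j+1}$ to the front, and run $J$ is the actual run.

Fix an edge. Let $\tau_j$ be the first time in run $j$ at which the edge is dead or has an end represented by a member of $S_j$. Thus $\tau_0=0$.

In run $j$, list the better of its two representatives at times $\tau_j,\tau_j+1,\dots$, for as long as the edge is alive. By (P2), this gives distinct vertices $u_0,\dots,u_{m-1}$ of $S_j$, where $m\ge0$. Let $I_j$ be the first index $i$ with $\beta_{j+1}(u_i)=1$, or $m$ if there is none.

Apply Lemma 1 with $S=S_{j+1}$ at time $t=\tau_j+I_j$. If $I_j<m$, an end of the edge is represented in $S_{j+1}$ at time $t+1$ of run $j+1$. If $I_j=m$, either the same is true, or both ends keep their common representative and the edge is dead. In all cases,

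$$\tau_{j+1}\le\tau_j+I_j+1.$$

The list is determined by the first $j$ key pairs. Conditionally on them, (3) gives $\Pr(I_j\ge i)\le2^{1-i}$ for $i\le2J$. In particular, the probability that some $I_j$ reaches $2J$ is at most $2J\cdot4^{-J}\le2^{-J}$.

Moreover, $\min(I_j,2J)$ is conditionally dominated by the number of fair coin tosses needed to obtain a head. The sum of these $J$ variables therefore exceeds $5J$ with probability at most

$$\Pr\bigl(\mathrm{Bin}(5J,\tfrac12)<J\bigr)\le2^J(3/4)^{5J}\le2^{-J}.$$

Hence $\Pr(\tau_J>6J)\le2\cdot2^{-J}$.

Each bit $\beta_j(v)$ equals 1 with probability at most $1/2$, so $\Pr(S_J\ne\emptyset)\le n2^{-J}$. If $S_J$ is empty, the edge is dead at time $\tau_J$. A union bound over the edges of a spanning forest now gives $\Pr(T>6J)\le3n2^{-J}\le\epsilon$. ∎

### C. Space requirements

The edge table never grows, so the variant in [1] with deterministic space usage remains linear under any order. The faster variant stores the representative tables of all steps. Under full randomisation, these still have expected total size $O(n)$.

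To see this, let $G$ be connected, and root a fixed spanning tree at the vertex with label 1. In each cell other than that of the root, take a vertex nearest to the root. The edges from these vertices to their parents are distinct and alive. Count the cells with labels $2,\dots,j$ directly, and bound the others by (2). With $z=e$ and $j=\lceil ne^{-t/e}\rceil$, this gives

$$\operatorname E(|V_t|-1)\le(j-1)+n\,e^{-t}(n/j)^{e-1}\le2n\,e^{-t/e}.$$

Until termination we have $|V_t|\le2(|V_t|-1)$. Summing over steps and components proves the claim.

## VII. Conclusions

Randomised Contraction keeps its logarithmic step bound when the vertices are shuffled only once, either uniformly or by the level method. It also gains a bound in terms of the diameter. The benefit of re-randomising is that very weak hash functions suffice, whereas for a single shuffle even polylogarithmic independence is no guarantee.

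We have not shown that the constant $e$ is optimal. Theorem 2 uses specially constructed distributions, so it leaves open how particular families, such as random polynomials of logarithmic degree, behave. It is also open whether an explicit key of $O(\log n)$ bits is enough.

## Appendix: Bounds under limited independence

Here we prove Theorem 2. We work with graphs whose vertices have non-negative integer *tiers*. An order is *admissible* if a vertex of higher tier is always better than one of lower tier.

Admissibility can be enforced by attaching leaves, but each tier costs a polynomial factor in size. A sorted path on $L$ vertices would use $L$ tiers. We build a graph with $O(\log L)$ tiers that contracts to this path, and then a graph with $O(\log k+\log\log L)$ tiers that contracts to the first graph. The instructions that steer the contraction are stored in parities which no $k$ labels reveal.

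### A. Debris

Let $G$ be an induced subgraph of an ordered graph $G'$, and let $r$ be the representative map of $G$. We say that $G'$ is *$G$ with debris* if each component of $G'-V(G)$ is of one of two types:

1. It has exactly one neighbour $v$ in $G$, and all its vertices are worse than $v$.
2. It is a single vertex whose two neighbours are some $u$ and $r(u)$, and it is worse than $u$.

**Lemma 2.** *If $G'$ is $G$ with debris, then $T(G')\ge T(G)$.*

*Proof.* It suffices to show that one step turns $G'$ into $G_1$ with debris. No vertex of $G$ picks a debris vertex. A vertex of type 2 picks $r(u)$, so its edges become a loop and a copy of the image of the edge $u\,r(u)$.

The vertices of a type 1 component pick within that component or pick $v$. Its edges to $v$ all become $v\,r(v)$. If some vertex $u$ of $G$ picks $v$, this is a loop or the image of $uv$, and what remains of the component hangs at $v$. Otherwise $v$, together with the remains of all components attached to it, forms a type 1 component at the better vertex $r(v)$. ∎

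### B. Link systems

A *link system* consists of a graph, whose vertices we call *points*, and a collection of *links*. Each link has a set of one or two points, a *round* in $\{2,\dots,R\}$, and a priority, *low* or *high*.

The points start in singleton *blocks*. In round $s$, each block that meets a link of that round picks the best such link. High beats low, and ties are broken by a fixed order on the links. Blocks that pick the same link are united. The edges between points play no part in this.

The *comb* of the system is the following graph. Add a vertex for each link, adjacent to the points of that link. Then extend every point and every link vertex $w$ to a path $w=w_0,w_1,\dots,w_{R+1}$, called its *tooth*. The last vertex is the *tip* $w^*$.

Give $w_i$ tier $4i$, with two exceptions:

- For a link $\lambda$ of round $s$, the vertex $\lambda_{s-1}$ has tier $4s+1$ if $\lambda$ is low and $4s+2$ if it is high. The vertex $\lambda_s$ has tier $4s+3$.
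- A tip may have any tier of at least $4R+4$.

Tiers increase strictly along each tooth. Ties between links of round $s$ are broken by the order of their vertices $\lambda_{s-1}$.

**Lemma 3.** *Under an admissible order, every vertex of the comb other than a tip picks its successor in the first step. After $R+1$ steps, what remains is the graph of points and links with each final block contracted to a vertex. Each block is represented by the best tip of its points, and its other tips are pendant at it. Each link is represented by its own tip.*

*Proof.* We claim that after $t\le R$ steps the graph consists of:

- one vertex, of tier at most $4t+2$, for each block after round $t$, with the edges inherited from the points;
- for each point $x$, the path $x_{t+1},\dots,x^*$, attached to the block of $x$;
- for each link $\lambda$, the path $\lambda_t,\dots,\lambda^*$, with $\lambda_t$ adjacent to the blocks that meet $\lambda$.

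This holds for $t=0$. Let $t<R$. On each of the listed paths, the tip picks itself and every other vertex picks its successor.

A block sees the vertices $x_{t+1}$ of its own points, which have tier $4t+4$. It also sees vertices $\lambda_t$. These have tier $4t+5$ or $4t+6$ if $\lambda$ belongs to round $t+1$, and tier at most $4t+3$ otherwise. The block therefore picks $\lambda_t$ for its best link of round $t+1$ if it has one, and one of its own $x_{t+1}$ otherwise. This proves the claim.

The statement about the first step follows because round 1 has no links. In step $R+1$, each block picks its best tip, each $\lambda_R$ picks $\lambda^*$, and all tips pick themselves. ∎

Link systems can compute parities. A *switch* of depth 0 has two points $p,q$ and two low links $\{p\}$ and $\{p,q\}$ of round 2. We call this pair of links a *coin*. It shows 1 if $\{p\}$ wins the tie, and 0 otherwise. Thus $p$ and $q$ stay apart exactly when the coin shows 1.

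A switch of depth $d\ge1$ consists of two switches of depth $d-1$, with distinguished points $(p_1,q_1)$ and $(p_2,q_2)$, and two further links of round $d+2$: a high link $\{q_1,q_2\}$ and a low link $\{p_1,p_2\}$. Its distinguished points are $(p,q)=(p_1,p_2)$.

The block of $p_i$ picks the low link exactly when it does not contain $q_i$. By induction, $p$ and $q$ are apart after round $d+2$ exactly when the sum of the $2^d$ coins is odd. We then say that the switch is *on*.

### C. Assembling a prescribed graph

**Lemma 4.** *Let $K$ be a connected graph whose vertices are partitioned into paths of $\ell\ge2$ vertices, each numbered $0,\dots,\ell-1$. Let $P\ge1$ and $d\ge0$. There is a link system with $R=O(d+\log(\ell P))$ whose points include $V(K)$ and $P$ further points per path, called terminals. It contains switches of depth $d$, and its comb $K'$ is connected and has $(|V(K)|P2^d)^{O(1)}$ vertices.*

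*Give the tips of terminals tier $4R+5$, the tips of points of $K$ any tiers of at least $4R+4$, and all other tips tier $4R+4$. For every map $\sigma$ sending the terminals of each path onto the vertices of that path, there is a setting of the switches with the following property.*

*Take an admissible order of $K'$ whose coins give this setting. Order $K$ by giving each vertex $w$ the best label among $w^*$ and the tips of the terminals in $\sigma^{-1}(w)$. If, in this order, every vertex of $K$ that has a successor on its path picks that successor, then $T(K')\ge T(K)$.*

*Proof.* **Construction.** For each path, take *grid points* $(x,y)$ with $0\le x\le2\ell P$ and $0\le y<\ell+x$. Identify $(0,i)$ with vertex $i$ of the path. The terminals are $(2\ell j,\ell j)$ for $1\le j\le P$. The only edges between points are those of $K$.

An *arc* goes from a grid point $u=(x,y)$ to a grid point $v=(x+1,y+\delta)$, where $\delta\in\{0,1\}$. Its *class* is $(\nu,\delta)$, where $2^\nu$ is the largest power of 2 dividing $x+1$. Put $s=d+3+4\nu+2\delta$. Give each arc its own switch $(p,q)$ of depth $d$, and three links:

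- a low link $\{q,v\}$ and a high link $\{p\}$, both of round $s$;
- a low link $\{u,q\}$ of round $s+1$.

The bounds on $R$ and on the size follow, as does connectedness.

**Setting.** Suppose terminal $j$ is sent to vertex $\sigma(j)\in\{0,\dots,\ell-1\}$. Choose a function $\varphi$ with increments in $\{0,1\}$ such that

$$\varphi(0)=0,\qquad\varphi(2\ell j)=\ell j-\sigma(j).$$

This is possible because the required increase over each stretch of $2\ell$ columns lies between 1 and $2\ell-1$.

Call $y-\varphi(x)$ the *height* of $(x,y)$. For $0\le i<\ell$, the points of height $i$ form a chain of arcs, which we call *curve $i$*. It contains $(0,i)$ and exactly those terminals that are sent to $i$. Turn on the arcs along the curves, and turn off all others.

**The blocks.** We claim that the two rounds of an arc put $q$ into the block of $u$, and unite the blocks of $u$ and $v$ exactly when the arc is on. Assume this for all classes processed before $(\nu,\delta)$.

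The grid points of any block then lie in distinct columns within one window $[m2^{\nu+1},(m+1)2^{\nu+1})$. Arcs of the current class cross only the middle of a window. So a block contains the start of at most one such arc and the end of at most one. If it contains both a start and an end, its curve has already crossed the middle, and both arcs are off.

In round $s$, the block of $v$ therefore picks $\{q,v\}$. The block of $q$ does the same exactly when it does not contain $p$, that is, when the arc is on. In round $s+1$, a block could meet two links only if it had contained both a start and the end of an arc that is on. We have just excluded this. Hence the blocks of $u$ and $q$ are united, which proves the claim.

**The resulting graph.** Each curve ends up in a block of its own. By Lemma 3, after $R+1$ steps these blocks induce a copy of $K$, ordered as in the statement. They have tier at least $4R+5$, since $\sigma$ is onto. Their pendant tips are debris of type 1, and all other vertices have tier $4R+4$.

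For each arc, the link vertex $\{q,v\}$ joins the blocks of $u$ and $v$, whose heights differ by at most 1. Everything else belonging to the arc is attached to the rest of the graph only through the block of $u$.

Consider a component outside the curve blocks. If it contains grid points of negative height, it is attached only to curve 0. If it contains grid points of height at least $\ell$, it is attached only to curve $\ell-1$. Otherwise it is attached to a single curve, or it is a single link vertex between two consecutive curves. In the last case it is debris of type 2, by the hypothesis on successors. In all other cases it is of type 1. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

**The graph.** Let $K_0$ be a path on $L$ vertices. Apply Lemma 4 with $\ell=P=L$ and $d=0$. This gives a comb $K_1$ with $R_1=O(\log L)$ and $L^{O(1)}$ vertices. Call the $L$ tips of its terminals *leaders*. They have tier $Q=4R_1+5$, and we give all other tips tier $Q-1$.

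Apply Lemma 4 again, now to $K_1$ partitioned into its teeth, with

$$P=\lceil Q\ln(2LQ|V(K_1)|)\rceil=O(\log^2L),\qquad d=\lceil\log(k+1)\rceil.$$

This gives a comb $K_2$ with $R_2=O(\log k+\log\log L)$ and $m=(kL)^{O(1)}$ vertices. For each vertex $w$ of $K_1$, give the tip $w^*$ in $K_2$ tier $4R_2+6$ if $w$ is a leader, and tier $4R_2+4$ otherwise.

Finally, put $C=4Lm^2$, and attach $C^{t+1}$ leaves to each vertex of $K_2$ of tier $t$. The resulting graph $G$ is connected and has $(kL)^{O(\log k+\log\log L)}$ vertices.

**Two likely events.** Begin with independent uniform labels on $G$. The *value* of a vertex of $K_2$ is the smallest label among its leaves.

Let $\mathcal A$ be the event that the values order $K_2$ admissibly and are all smaller than the labels of the $m$ vertices of $K_2$ themselves. This involves at most $2m^2$ comparisons, each failing with probability at most $1/C$. So $\mathcal A$ fails with probability at most $1/(2L)$. On $\mathcal A$, the first step turns $G$ into $K_2$, ordered by values, with pendant debris.

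The tips of the terminals of $K_2$ have independent, identically distributed values. Divide $[0,1]$ into $Q$ intervals that are equally likely under this distribution. These give each terminal a *grade* in $\{0,\dots,Q-1\}$, with higher grades for smaller values.

Let $\mathcal B$ be the event that every tooth of $K_1$ has terminals of all grades. It fails with probability at most $|V(K_1)|Qe^{-P/Q}\le1/(2L)$.

**The intended setting.** Assume $\mathcal B$. Rank the leaders $w$ by the values of their tips $w^*$. Assign the corresponding terminals bijectively to $K_0$ in sorted order, with the best one last. For this assignment, Lemma 4 specifies a winner for each coin of $K_1$. Each coin is decided by comparing two vertices of tier 9. Refine the tiers of $K_1$ by raising each intended winner to the unused tier 10.

Next, send each terminal of $K_2$ of grade $g$ to the first vertex of its tooth in $K_1$ whose refined tier is at least $g$. This map is onto, and the best terminal sent to a vertex of refined tier $t<Q$ has grade exactly $t$. For this map, Lemma 4 specifies a setting of the switches of $K_2$, which we call the *intended setting*. If $\mathcal B$ fails, let the intended setting be all off. In either case it depends only on the values of tips.

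Let $\mathcal C$ be the event that the coins of $K_2$, decided by values, give the intended setting. On $\mathcal A\cap\mathcal B\cap\mathcal C$, the order induced on $K_1$ is admissible for the refined tiers. Its coins therefore have the intended winners, and the order it induces on $K_0$ is sorted. The successor hypothesis of Lemma 4 holds for $K_1$ by Lemma 3, and for $K_0$ because it is sorted. Consequently,

$$T(G)\ge1+T(K_2)\ge1+T(K_1)\ge1+T(K_0)=L.$$

**The labelling.** Our labelling is the independent one conditioned on $\mathcal C$. Fix any set $U$ of $k$ vertices of $G$. Each switch of $K_2$ has more than $k$ coins, so in each switch we can choose a coin whose two deciding vertices have no leaf in $U$.

Exchanging the labels on these two equally large sets of leaves preserves the product measure and flips that switch. It does not affect the other switches, the intended setting, the labels on $U$, or the events $\mathcal A$ and $\mathcal B$.

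If there are $M$ switches, then for almost every labelling exactly one of the $2^M$ combinations of exchanges lies in $\mathcal C$. Every event $\mathcal E$ that is invariant under the exchanges thus satisfies $\Pr(\mathcal E\cap\mathcal C)=2^{-M}\Pr(\mathcal E)$, and so is independent of $\mathcal C$.

Applied to events about the labels on $U$, this shows that the conditioned labelling is $k$-wise independent. Applied to $\mathcal A\cap\mathcal B$, it shows that $T\ge L$ with probability at least $1-1/L$. ∎
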